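# Exactly Optimal Load Allocation for Coded Computation in Large Heterogeneous Clusters under Mild Diophantine Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For MDS-coded matrix-vector multiplication on $N$ workers with independent shifted exponential runtimes, a load allocation given by the Lambert $W$ function is known to be asymptotically optimal. We study the exact minimizers of the expected latency over all real load vectors. Suppose that the workers form a fixed number $G$ of groups of size $\Theta(N)$, and that no ratio of two Lambert $W$ loads is a Liouville number. We prove that, for all sufficiently large $N$, every minimizer is obtained by cutting the matrix into $K$ equal blocks and rounding the Lambert $W$ loads to the nearest whole number of blocks. For $G\ge2$ and almost all runtime parameters, $K=N^{2G/(G+1)+o(1)}$, and the unrounded allocation loses a factor $1+N^{-2G/(G+1)+o(1)}$. These results rest on a structure theorem that needs no groups. In every large cluster with bounded parameters that satisfies an explicit non-resonance condition, the optimal loads consist of equal blocks, whose number is bounded above and below by approximate common denominators of the Lambert $W$ loads.

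## I. Introduction

A distributed computation that needs the result of every worker runs at the speed of the slowest one. Lee *et al.* [2] showed that coding removes this bottleneck for matrix-vector multiplication. If the rows of the matrix are encoded with a maximum distance separable (MDS) code, the master can stop as soon as enough coded inner products have arrived.

When the workers differ in speed, one must also decide how many coded rows each of them receives. Reisizadeh *et al.* [3] formulated the minimization of the expected latency, replaced it by the maximization of the expected amount of returned work, and proved that the resulting allocation is asymptotically optimal. Kim, Park, and Choi [1] considered groups of identical workers, with equal loads inside each group. Their main theorem expresses an asymptotically optimal allocation $l^*$ and its asymptotic latency $T^\star$ through the Lambert $W$ function. Related work treats group-wise codes [4], several masters [5], [6], and results returned in batches [7].

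To our knowledge, none of these works identifies a minimizer of the expected latency itself. The objective has $N$ variables, and it jumps whenever the total load of some set of workers crosses the decoding threshold. It is not even clear that identical workers should receive identical loads. In the related problem of distributed storage allocation, nonsymmetric allocations can beat all symmetric ones [8].

We show that the jumps determine the optimum. If all loads are multiples of one block, and the threshold is too, the master wastes on average half a block less than it otherwise would. Larger blocks save more, but they force the loads further from $l^*$. Balancing the two effects is a problem of simultaneous Diophantine approximation.

Several of our tools are classical. The half-block correction for lattice sums goes back to Esseen [9], and Diophantine effects in normal approximation are studied in [10], [11]. Our lower bound is the smoothing inequality of Prawitz [12], written with Beurling's function [13]. Our measure of arithmetic structure is modeled on the least common denominator of Rudelson and Vershynin [14]. The main additional step is to show that a minimizer which nearly attains this lower bound lies exactly on a lattice.

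*Contribution:* We prove the following for sufficiently large $N$.

- For arbitrary workers with bounded parameters that satisfy the non-resonance condition (A) below, every optimal allocation consists of equal blocks. We bound the number of blocks from both sides (Theorem 1).
- In the group model of [1], if no ratio $l_i^*/l_{i'}^*$ is a Liouville number, every optimal allocation is a rounding of $l^*$. Equal loads within groups are therefore necessary, and the exact optimum is found by a search over one integer (Theorem 2).
- For $G\ge2$ groups and almost all parameters, we find the sharp exponents of the number of blocks and of the loss incurred by $l^*$ (Theorem 3).

*Notations:* We write $L=\log N$. For a vector $x$, $|x|$ is its Euclidean norm, $\lfloor x\rceil$ is a nearest integer vector, and $\|x\|=|x-\lfloor x\rceil|$. The letters $c,C$ denote positive constants that may change from line to line, and $\tilde O$ hides fixed powers of $L$. A quantity is *negligible* if it is $O(N^{-m})$ for every $m$. Asymptotic statements refer to an arbitrary sequence of clusters with $N\to\infty$.

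## II. System Model, Model Assumptions, and Problem Formulation

### A. Computation Model

The master wants $\mathbf{Ax}$, where $\mathbf A$ has $k$ rows. The rows are encoded with an $(n,k)$ MDS code, and worker $i$ stores $l_i$ coded rows, with $n=\sum_i l_i$ unrestricted. Each worker returns all its inner products at once. The master finishes when it holds at least $k$ of them. As in [1], loads are treated as real numbers. We allow every $l\in[0,\infty)^N$.

### B. Runtime Distribution Model

Worker $i$ finishes at time $l_iX_i/k$. The $X_i$ are independent, with distribution functions
$$F_i(x)=1-e^{-\mu_i(x-\alpha_i)},\qquad x\ge\alpha_i .$$
This is the model of [1]. The exponential model of [3] differs only by the factor $k$ in the unit of time. We assume that $\alpha_i,\mu_i\in[b,1/b]$ for a fixed $b>0$, and we put $s_0=b/4$.

In the *group model* there is a fixed number $G$ of groups. Group $j$ has $N_j\ge bN$ workers with fixed common parameters $(\alpha_{(j)},\mu_{(j)})$. In this model, constants may depend on $G$ and on these parameters.

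### C. Problem Formulation

Let $\lambda(l)$ be the expected latency and let $\lambda^\circ=\inf_l\lambda(l)$. An allocation is *optimal* if $\lambda(l)=\lambda^\circ$. Put
$$z_i=-W_{-1}(-e^{-1-\alpha_i\mu_i}),\qquad p_i=1-\frac1{z_i},\qquad v_i=\frac{\mu_i}{z_i-1},\qquad \Gamma=\sum_ip_iv_i=\Theta(N).$$
The allocation and latency of [1, Theorem 2] are $l^*=kv/\Gamma$ and $T^\star=1/\Gamma$. We also use
$$V=\sum_iv_i^2p_i(1-p_i),\qquad c_0=\frac{1}{2\Gamma}\sum_iv_i^2p_i(1-2p_i)+\frac{V}{2\Gamma^2}\sum_i\mu_ip_i=O(1).$$

For fixed $\beta>0$, define the approximate common denominator
$$q(\beta)=\min\{s\ge s_0:\ \|sv\|^2\le\beta s\}.$$
Since $\|sv\|^2\le N/4$, we have $q(\beta)=O(N)$. A cluster is *non-resonant* if
$$\|sv\|^2\ge L^{10}\qquad\text{for all } s\in[s_0,L^{10}].\tag{A}$$

**Remark 1.** A small part of the cluster can ensure (A), whatever the other workers are. Suppose that two sets of at least $N^{c}$ workers have fixed values $v'$ and $v''$, whose ratio is irrational and not a Liouville number. Thus $|m'-mv'/v''|\ge cm^{-C}$ for all integers $m\ge1$ and $m'$. Taking $m=\lfloor sv''\rceil$ and $m'=\lfloor sv'\rceil$ gives $\|sv'\|+\|sv''\|\ge cs^{-C}$ for $s\ge s_0$, and this also holds if $m=0$. Hence (A) holds for large $N$.

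We rescale loads by $w=\Gamma l/k$ and measure time in units of $T^\star$. Let $B_i(t)=\mathbf 1\{w_iX_i\le t\}$ and $P_i(t)=E[B_i(t)]$. It is useful to separate the loads $w$ that determine the runtimes from the weights $y$ with which results are counted. With $\epsilon=L/\sqrt N$ and $I=[1-\epsilon,1+\epsilon]$, put
$$J(y,w)=\Gamma\Big(\int_0^\infty\Pr(y\cdot B(t)<\Gamma)\,dt-1\Big),\qquad J_I(y,w)=\Gamma\int_I\Big(\Pr(y\cdot B(t)<\Gamma)-\frac12\Big)dt .$$
For any function of $(y,w)$, a single argument means $y=w$. Then
$$\lambda(l)=T^\star\big(1+J(w)/\Gamma\big),$$
and the problem is to minimize $J(w)$. Let $J^\circ$ be the infimum.

## III. Optimal Load Allocation

We first extract the smooth part of $J$. We then compute the gain from using blocks and show that no other allocation can match it. Finally, we specialize to groups.

### A. Smooth Part of the Expected Latency

The function $g_i(x)=xF_i(1/x)$ is strictly concave on $(0,1/\alpha_i)$ and vanishes for $x\ge1/\alpha_i$. It is maximal at $v_i$, where $F_i(1/v_i)=p_i$ and $F_i'(1/v_i)=p_iv_i$. Put
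$$Q(w)=\Gamma-\sum_ig_i(w_i),\qquad \gamma_i=-\tfrac12g_i''(v_i)=\Theta(1),\qquad \mathcal W=\prod_i[0,2/\alpha_i].$$
On $\mathcal W$ we have $Q(w)=\Theta(|w-v|^2)$ and $s_0w_i\le1/2$.

Fix $\rho=\rho(b)>0$ with $4\rho<v_i<1/\alpha_i-4\rho$. Call worker $i$ *near* if $|w_i-v_i|\le2\rho$. A near worker has $P_i(t)\in[c,1-c]$ on $I$. Hence
$$\big|Ee^{2\pi\mathrm i\,x\cdot B(t)}\big|\le\exp\Big(-c\sum_{i\text{ near}}\|x_i\|^2\Big),\qquad x\in\mathbb R^N,\ t\in I.\tag{1}$$

Give $\mathbb C^N\times\mathbb C^N$ the norm $|y|+|w|+|p\cdot(y-w)|$. Let $\mathcal B$ and $\mathcal B'$ be the open balls about $(v,v)$ of radii $2\rho$ and $\rho$. On $\mathcal B$ we use the analytic extension $P_i(t)=1-e^{-\mu_i(t/w_i-\alpha_i)}$.

**Lemma 1.**

(a) *The infimum $J^\circ$ is attained. If $w'_i=\min\{w_i,2/\alpha_i\}$, then $J(w)\ge J_I(w')$ up to a negligible error.*

(b) *If $w\in\mathcal W$ and $Q(w)>L^3$, then $J_I(w)\ge L^2/2$ for large $N$.*

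(c) *For real $(y,w)\in\mathcal B$, the integrals*
$$\int_0^{1-\epsilon}\Pr(y\cdot B(t)\ge\Gamma)\,dt,\qquad\int_{1+\epsilon}^\infty\Pr(y\cdot B(t)<\Gamma)\,dt$$
*are negligible, and are Lipschitz in $w$ with negligible constants. The same therefore holds for $J-J_I$.*

*Proof.* See Appendix A. ∎

Let $\phi_t(\omega)=e^{-\mathrm i\omega\Gamma}\prod_i\big(1+P_i(t)(e^{\mathrm i\omega y_i}-1)\big)$, the characteristic function of $y\cdot B(t)-\Gamma$. For real $h=O(1)$ and a kernel $\chi(\theta)=1+\mathrm i\theta/2+O(\theta^2)$, define $S_h$ and $R_h$ by
$$S_h(y,w)=-\frac\Gamma{2\pi}\int_I\int_{-\epsilon}^{\epsilon}\frac{\phi_t(\omega)\chi(h\omega)-1}{\mathrm i\omega}\,d\omega\,dt=c_0+\Gamma-\sum_iy_iP_i(1)-\frac h2+R_h(y,w).\tag{2}$$

**Lemma 2.** *On $\mathcal B$, and at points $y=w\in\mathcal W$ with $Q(w)\le L^3$,*
$$R_0=\tilde O(N^{-1/2}),\qquad R_h-R_0=\tilde O(|h|N^{-1/2}).$$
*Moreover, $R_0=O(N^{-1/2})$ on $\mathcal B$, and $R_0(v)=\tilde O(1/N)$.*

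*Proof.* See Appendix B. ∎

The function $R_h$ is analytic on $\mathcal B$. By Cauchy's estimates, its first and second derivatives on $\mathcal B'$ have operator norm $\tilde O(N^{-1/2})$, and $O(N^{-1/2})$ if $h=0$. We absorb the gradient of the real function $w\mapsto R_0(w)$ by completing a square:
$$\hat v_i=v_i-\frac{\partial_iR_0(v)}{2\gamma_i},\qquad \hat Q(w)=\sum_i\gamma_i(w_i-\hat v_i)^2,\qquad \hat S=S_0(v)-\hat Q(v).$$
Then $|\hat v-v|=O(N^{-1/2})$ and $\hat S=c_0+\tilde O(1/N)$. Since $S_0(w)=c_0+Q(w)+R_0(w)$, we have
$$S_0(w)=\hat S+\hat Q(w)+o(|w-v|^2)\qquad\text{if }|w-v|=o(1),\tag{3}$$
$$S_0(w)\ge\hat S+c\,\hat Q(w)-o(1/N)\qquad\text{if }w\in\mathcal W,\ Q(w)\le L^3.\tag{4}$$
Here (3) is Taylor's formula. It implies (4) when $|w-v|\to0$, and Lemma 2 implies (4) when $|w-v|$ stays away from zero.

### B. Latency of Block Allocations

Call a nonzero $a\in\mathbb Z^N$ *isolated* if
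$$\|\theta a\|^2\ge\min\{|\theta a|^2,L^5\}\qquad\text{for all }|\theta|\le1/2 .$$
The entries of an isolated vector have greatest common divisor one. Let $\chi_0(\theta)=\mathrm i\theta/(1-e^{-\mathrm i\theta})$.

**Lemma 3.** *Let $a$ be isolated, let $K=O(N^2)$ be a positive integer, and put $h=\Gamma/K$ and $y=ha$. Suppose that $|y-v|=o(1)$, and take $\chi=\chi_0$. For real $w$ with $(y,w)\in\mathcal B$, the difference $J(y,w)-S_h(y,w)$ is negligible and is Lipschitz in $w$ with a negligible constant.*

*Proof.* The variable $y\cdot B(t)-\Gamma$ takes values in $h\mathbb Z$. Fourier inversion on this lattice gives
$$\Pr(y\cdot B(t)<\Gamma)-\frac12=-\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi/h}^{\pi/h}\frac{\phi_t(\omega)\chi_0(h\omega)}{\mathrm i\omega}\,d\omega .$$
By (1) and isolation, $|\phi_t(\omega)|\le e^{-cL^2}$ for $t\in I$ and $\epsilon\le|\omega|\le\pi/h$. A bound of the same form holds for $\partial\phi_t/\partial w_i$, since differentiation replaces one factor by a bounded quantity. Lemma 1(c) handles $t\notin I$. ∎

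Suppose that $a$ is isolated, that $s_0\le s=O(N)$, and that $|a/s-v|^2$ is both $O(1/s)$ and $o(1)$. Take $K=\lfloor s\Gamma\rceil$, so that $|y-a/s|=O(1/(s\sqrt N))$. Lemmas 2 and 3 and (3) give
$$J^\circ\le J(y)=\hat S+\hat Q(a/s)-\frac{1+o(1)}{2s}.\tag{5}$$

To obtain isolated vectors, we maximize a slightly discounted gain:
$$\Psi=\max_{s\ge s_0,\ a\in\mathbb Z^N}\Big\{\frac{0.4}{s}-\hat Q(a/s)\Big\}.$$
Rounding $s\hat v$ at $s=CN$ shows that the supremum is at least $c/N$. In particular, it is attained. Rounding $sv$ at $s=q(\beta)$ gives $\Psi\ge(0.4-C\beta)/q(\beta)-C/N$. For a small constant $\beta_0$, these two bounds yield
$$\Psi\ge c/q(\beta_0)\ge c'/N.\tag{6}$$

**Lemma 4.** *Assume (A). Let $s_0\le s=O(N)$ and $a\in\mathbb Z^N$ satisfy $|a-sv|^2=O(s+L^4)$. Then $s\ge cL^{10}$. If $a$ is not isolated, then $\Psi\ge0.7/s-\hat Q(a/s)$ for large $N$.*

*Proof.* If $s\le L^{10}$, then (A) gives $L^{10}=O(s+L^4)$. This proves the first claim. Consequently $|a/s-v|^2=O(1/s)=o(1)$ and $a/s\in\mathcal W$.

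Let $\theta\in(0,1/2]$ violate isolation. Then $\|\theta a\|<L^{5/2}$. Also some $\theta a_i$ exceeds $1/2$, so $\theta s>s_0$. Dirichlet's theorem gives coprime integers $m,m'$ with $1\le m\le L$ such that $\theta'=m\theta-m'$ satisfies $|\theta'|\le1/L$. Note that $\|\theta'a\|\le mL^{5/2}$. Put $s'=|\theta'|s$.

Suppose first that $s'\ge s_0$. Then
$$\|s'v\|\le\|\theta'a\|+|\theta'|\,|a-sv|\le L^{7/2}+O(\sqrt{s'/L}).$$
By (A), this forces $s'>L^{10}$, and so $\|s'v\|^2=o(s')$. Since $s'=O(N/L)$, we also have $|\hat v-v|^2=o(1/s')$. Thus $\Psi\ge0.3/s'\ge0.3L/s$, which suffices.

Now suppose that $s'<s_0$. Then $m\ge2$, because $m=1$ would give $\theta'=\theta$. Also $|\theta'a|=\|\theta'a\|$, so $\|m'a/m\|\le2L^{5/2}$. If $m\nmid a_i$, then $\|m'a_i/m\|\ge1/m$. Therefore $\|a/m\|\le2mL^{5/2}$, and $a'=\lfloor a/m\rceil$ satisfies
$$|ma'-a|\le2L^{9/2}=o(\sqrt s).$$
The pair $(s/m,a')$ gives $\Psi\ge0.8/s-\hat Q(a/s)-o(1/s)$. ∎

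A pair $(s,a)$ attaining $\Psi$ has $s=O(N)$ and $\hat Q(a/s)\le1/s$, so $|a-sv|^2=O(s)$. Under (A), Lemma 4 shows that $a$ is isolated, and (5) gives
$$J^\circ\le\hat S-\Psi.\tag{7}$$

### C. Condition for Optimal Load Allocation

For the lower bound we use Beurling's majorant of $\mathbf 1\{x\ge0\}$ and its Fourier representation [13, Section 2]:
$$H(x)=\frac{\sin^2\pi x}{\pi^2}\Big(\frac1x+\sum_{m\ge0}\frac1{(x-m)^2}\Big)=\frac12+\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-2\pi}^{2\pi}e^{\mathrm i\theta x}\frac{\chi_1(\theta)}{\mathrm i\theta}\,d\theta,$$
where
$$\chi_1(\theta)=\Big(1-\frac{|\theta|}{2\pi}\Big)\chi_0(\theta)+\frac{|\theta|}{2\pi}.$$
This kernel is bounded on $[-2\pi,2\pi]$ and equals $1+\mathrm i\theta/2+O(\theta^2)$.

Put $D(x)=H(x)-\mathbf 1\{x\ge0\}$. For $x>0$, both $\sum_{m\ge0}(x+m)^{-2}-1/x$ and $1/x-\sum_{m\ge1}(x+m)^{-2}$ are at least $\frac12(1+x)^{-2}$. Together with $\sum_{m\in\mathbb Z}(x+m)^{-2}=\pi^2/\sin^2\pi x$, this gives
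$$D(x)\ge cf(x),\qquad f(x)=\frac{\sin^4\pi x}{(\pi x)^2},\qquad\sum_{m\in\mathbb Z}f(x+m)=\sin^2\pi x.\tag{8}$$
The slack in the lower bound will be
$$\mathcal E(w,s)=\Gamma\int_IE\,D\big(s(w\cdot B(t)-\Gamma)\big)\,dt\ge0 .$$

**Lemma 5.** *Let $w\in\mathcal W$, $Q(w)\le L^3$, and $s\in[s_0,N^2]$. Suppose that $\|s'w\|>L^2$ for all $s'\in[s_0,s)$. Then*
$$J_I(w)=S_0(w)-\frac{1+o(1)}{2s}+\mathcal E(w,s)\qquad\text{and}\qquad J_I(w)\le S_0(w)+\frac{1+o(1)}{2s}.$$

*Proof.* All but $O(L^3)$ workers are near. Hence (1) bounds $|\phi_t(\omega)|$ by $e^{-cN\omega^2}$ for $|\omega|\le2\pi s_0$, and by $e^{-cL^4}$ for $2\pi s_0\le|\omega|<2\pi s$.

In the identity $\mathbf 1\{x<0\}=1-H(sx)+D(sx)$, put $x=w\cdot B(t)-\Gamma$, take expectations, and integrate over $I$. Up to a negligible error, this gives $J_I(w)=S_{1/s}(w)+\mathcal E(w,s)$ with $\chi=\chi_1$. In the same way, $\mathbf 1\{x<0\}\le H(-sx)$ gives the upper bound $S_{-1/s}(w)$. Now apply Lemma 2. ∎

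The next lemma turns a small slack into an exact statement.

**Lemma 6.** *Let $w$ minimize $J$, with $|w-v|=o(1)$. Let $s_0\le s=O(N)$ satisfy $\|sw\|\le L^2$ and $\mathcal E(w,s)=o(1/s)$, and suppose that $a=\lfloor sw\rceil$ is isolated. Then, for large $N$, $w=\Gamma a/K$ for an integer $K=(1+o(1))s\Gamma$.*

*Proof.* Let $\bar p=P(1)$, so that $|\bar p-p|=o(1)$ and $\bar p\cdot w=\Gamma-o(1)$. Since $P_i'(1)=\bar p_i+O(|w_i-v_i|)$,
$$|P(t)-t\bar p|=\tilde O(N^{-1/2}),\qquad t\in I.\tag{9}$$
Define
$$h=\frac{\bar p\cdot w}{\bar p\cdot a},\qquad\delta=\frac wh-a,\qquad\kappa=\frac\Gamma h,\qquad K=\lfloor\kappa\rceil,\qquad r=K-\kappa .$$
Then $\bar p\cdot\delta=0$ and $1/h=s+O(L^2/\sqrt N)$. Hence $|\delta|=O(L^2)$ and $\max_i|\delta_i|\le1/2+o(1)$. We must show that $\delta=0$ and $r=0$.

Put $U(t)=a\cdot B(t)$ and $\Delta(t)=\delta\cdot B(t)$. The master stops when $U+\Delta\ge\kappa$. For an integer $m$, consider the measure
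$$\nu_m(\cdot)=\frac\Gamma h\int_I\Pr\big(U(t)=m,\ \Delta(t)\in\cdot\,\big)\,dt .$$
Appendix C shows that, uniformly for $|m-\kappa|\le L^4$ and real $\zeta$ with $|\zeta\delta|=O(L^2)$,
$$\int e^{\mathrm i\zeta x}\,d\nu_m(x)=Ee^{\mathrm i\zeta\Delta(1)}+\tilde O(N^{-1/2}).\tag{10}$$

*Step 1: $|\delta|$ and $r$ tend to zero.* By (8) and the hypothesis on $\mathcal E$,
$$\sum_{|m-\kappa|\le L^4}\int f\big(sh(m-\kappa+x)\big)\,d\nu_m(x)=o(1).$$
The function $f$ is Lipschitz and has a bounded, compactly supported Fourier transform. By (10), each term equals $Ef(m-\kappa+\Delta(1))+\tilde O(N^{-1/2})$. Since $E\Delta(1)^2=O(L^4)$ and $f(x)=O(x^{-2})$, extending the sum of these expectations to all $m$ changes it by $o(1)$. Thus
$$E\sin^2\pi(\Delta(1)-\kappa)=o(1).$$
It follows that $|Ee^{2\pi\mathrm i\Delta(1)}|\to1$, so $\|\delta\|\to0$ by (1). The bound on $\max_i|\delta_i|$ gives $|\delta|\to0$. Then $\Delta(1)\to0$ in probability, and so $r\to0$.

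*Step 2: the effect of changing the runtimes.* Let $y=\Gamma a/K$. Then $w-y=h\delta+(hr/K)a$, whence
$$|w-y|=O(h|\delta|+h|r|),\qquad\bar p\cdot(w-y)=(1+o(1))hr .$$
The segment from $(y,y)$ to $(y,w)$ therefore lies in $\mathcal B'$. On it, the gradient of $-\sum_iy_iF_i(1/w_i)$ with respect to $w$ is $\bar p+o(1)$ in Euclidean norm. Lemma 3, formula (2), and the derivative bound for $R_h$ give
$$J(y,w)-J(y)=hr+o(h|\delta|+h|r|).$$
Consequently,
$$\frac{J(w)-J(y)}h=r+E_+-E_-+o(|\delta|+|r|),\tag{11}$$
where
$$E_+=\frac\Gamma h\int_0^\infty\Pr(U\ge K,\ U+\Delta<\kappa)\,dt,\qquad E_-=\frac\Gamma h\int_0^\infty\Pr(U<K,\ U+\Delta\ge\kappa)\,dt .$$

*Step 3: $E_-=o(|\delta|)$.* On the event in $E_-$, we have $U=K-m$ and $\Delta\ge m/2$ for some $m\ge1$. If $|\delta|<1/(2\sqrt N)$, this is impossible.

Otherwise, negligible quantities are $o(|\delta|)$, and Lemma 1(c) lets us restrict to $t\in I$. There $E\Delta(t)=o(1)$ by (9). If $|\delta|\le1/L$, Hoeffding's inequality shows that $E_-$ is negligible.

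If $|\delta|>1/L$, the same inequality disposes of all $m>L$. For $m\le L$ we use (10) and the truncation inequality
$$\nu\{|x|\ge2/T\}\le\frac1T\int_{-T}^T\int(1-\cos\zeta x)\,d\nu(x)\,d\zeta .$$
With $T=4/m$, they give $\nu_{K-m}\{|x|\ge m/2\}\le C|\delta|^2/m^2+\tilde O(N^{-1/2})$. The sum over $m\le L$ is $o(|\delta|)$.

*Step 4: a nonzero perturbation increases the latency.* If $\delta\ne0$, the variable $Z=\Delta(1)/|\delta|$ has mean zero, variance at least $c$, and fourth moment at most $C$. Its negative part therefore has mean bounded away from zero. By the Paley–Zygmund inequality, $\Pr(Z<-2c_1)\ge2c_1$ for a constant $c_1>0$.

Along any subsequence on which $Z$ converges in law, (10) and Lévy's continuity theorem show that the image of $\nu_K$ under $x\mapsto x/|\delta|$ has the same limit. Hence $\nu_K\{x<-c_1|\delta|\}\ge c_1$ for large $N$.

Suppose that $(\delta,r)\ne(0,0)$. If $r>c_1|\delta|$, then (11) is positive by Step 3. If $r\le c_1|\delta|$, then $E_+\ge\nu_K\{x<-r\}\ge c_1$. When $\delta=0$ and $r<0$, this last bound follows from (10) at $\zeta=0$. All other terms of (11) are $o(1)$, so it is again positive. Both cases contradict the optimality of $w$. ∎

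**Theorem 1.** *There are positive constants $N_0,c,C,\beta_0,\beta_1$, depending only on $b$, with the following property. If $N\ge N_0$ and (A) holds, every optimal allocation has the form*
$$l_i=ka_i/K,$$
*where $K$ and the $a_i$ are positive integers, $\gcd(a_1,\dots,a_N)=1$, and*
$$cN\,q(\beta_1)\le K\le CN\,q(\beta_0),\qquad\sum_i\Big(a_i-\frac{Kl_i^*}{k}\Big)^2\le\frac{CK}{N}.\tag{12}$$
*Moreover,*
$$\frac{c}{Nq(\beta_0)}-\tilde O(N^{-2})\le1+\frac{c_0}\Gamma-\frac{\lambda^\circ}{T^\star}\le\frac{1+o(1)}{2K}+\tilde O(N^{-2}).\tag{13}$$

*Proof.* Let $w\in\mathcal W$ be the truncation of a minimizer, as in Lemma 1(a). By (7) and Lemma 1(b), $Q(w)\le L^3$. Let $s$ be the least number in $[s_0,N^2]$ with $\|sw\|\le L^2$, or $s=N^2$ if there is none. Lemmas 1(a) and 5 and (7) give
$$\hat S-\Psi\ge J^\circ\ge S_0(w)-\frac{1+o(1)}{2s}+\mathcal E(w,s).\tag{14}$$
By (4) and (6), it follows that $1/s\ge\Psi+c\hat Q(w)$. Hence $s=O(q(\beta_0))=O(N)$, $\|sw\|\le L^2$, and $|w-v|^2=O(1/s)$.

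The vector $a=\lfloor sw\rceil$ satisfies $|a-sv|\le L^2+O(\sqrt s)$. By Lemma 4, $s\ge cL^{10}$. Thus $|w-v|=o(1)$, so the truncation changed nothing and $w$ is the minimizer itself. Also $|w-a/s|=o(s^{-1/2})$. Using (3) in (14), we obtain
$$\hat S-\Psi\ge J^\circ\ge\hat S+\hat Q(a/s)-\frac{1+o(1)}{2s}+\mathcal E(w,s).\tag{15}$$

If $a$ were not isolated, Lemma 4 would contradict (15). So $a$ is isolated and (5) applies. Comparing (5) with (15) gives $\mathcal E(w,s)=o(1/s)$. Lemma 6 now yields $w=\Gamma a/K$ with $K=(1+o(1))s\Gamma$.

Since $|a-sv|^2=O(s)$, we have $s\ge q(\beta_1)$ for a large constant $\beta_1$. Together with $s=O(q(\beta_0))$ and $|w-v|^2=O(1/s)$, this proves (12). Finally, (13) follows from (6), (15), and $\hat S=c_0+\tilde O(1/N)$. ∎

### D. Determining the Optimal Load Allocation and MDS Code for Groups

**Lemma 7.** *In the group model, $q(\beta)=O(N^{1-\eta})$ for every fixed $\beta>0$, where $\eta=(G+1)^{-G}$.*

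*Proof.* See Appendix D. ∎

**Theorem 2.** *In the group model, suppose that no ratio $l^*_{(j)}/l^*_{(j')}$ is a Liouville number. Rational ratios are allowed. For all sufficiently large $N$, every optimal allocation in $[0,\infty)^N$ gives each worker of group $j$ the load*
$$l_{(j)}=\frac kK\,a_{(j)},\qquad a_{(j)}=\Big\lfloor\frac{Kl^*_{(j)}}{k}\Big\rceil,\tag{16}$$
*for an integer $K=O(N^{2-\eta})$, with $\gcd(a_{(1)},\dots,a_{(G)})=1$. It is realized by a $\big(\sum_jN_ja_{(j)},\,K\big)$ MDS code on $K$ equal blocks.*

*Proof.* Let $w$ be a minimizer. If some ratio is irrational, then (A) holds by Remark 1. Theorem 1 and Lemma 7 give
$$w=ha,\qquad h=\Gamma/K\ge cN^{\eta-1},\qquad|w-v|^2=O(h),\qquad|w-v|=o(1),\tag{17}$$
with $a$ isolated.

Suppose instead that all ratios are rational. Write $v=a^*/s^*$, where the group values of $a^*$ are fixed positive integers with greatest common divisor one. By Bézout's identity, $\|\theta a\|^2\ge cN\|\theta\|^2$ for every integer vector $a$ that differs from $a^*$ in $o(N)$ entries. If such an $a$ has bounded entries, it is isolated. In particular, (5) gives $J^\circ\le\hat S-1/(2s^*)+o(1)$.

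Truncate $w$ and choose $s$ as in the proof of Theorem 1. The second inequality in (14) does not use (A), and it yields
$$Q(w)+\mathcal E(w,s)\le\frac1{2s}-\frac1{2s^*}+o(1).$$
Thus $s\le s^*+o(1)$ and $\|sv\|=O(L^2)$. The Bézout bound, with $\theta=s/s^*$, now forces $s=s^*+\tilde O(N^{-1/2})$. Hence $Q(w)$ and $\mathcal E(w,s)$ are $o(1)$, no truncation occurred, and $|\lfloor sw\rceil-a^*|=\tilde O(1)$. Lemma 6 applies and gives (17) in this case too, with $1/h\to s^*$.

It remains to identify $a$. Put $\bar a=\lfloor v/h\rceil$ and $\bar w=h\bar a$, rounding equal entries in the same way. Then $|\bar w_i-v_i|\le|w_i-v_i|$ for every $i$. Since $\bar w$ is constant on groups,
$$\max_i|\bar w_i-v_i|=O(\sqrt{h/N})=o(h).$$

The vector $\bar a$ is isolated. In the rational case it equals $a^*$. In the other case $\hat Q(\bar w)\le\hat Q(w)+o(h)$, so a failure of isolation would contradict (15), by Lemma 4 applied to $(1/h,\bar a)$. Lemma 3 thus applies to both $w$ and $\bar w$. Up to a negligible error,
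$$J(w)-J(\bar w)=Q(w)-Q(\bar w)+R_h(w)-R_h(\bar w).$$

Let $x=w-\bar w\in h\mathbb Z^N$, so that $\sum_i|x_i|\le|x|^2/h$. Since $g_i'(\bar w_i)=o(h)$, strong concavity gives $Q(w)-Q(\bar w)\ge c|x|^2$.

The gradient of $R_h$ at $\bar w$ has norm $\tilde O(N^{-1/2})$ and is constant on groups by symmetry. Its entries are therefore $\tilde O(1/N)$. With the bound on second derivatives,
$$|R_h(w)-R_h(\bar w)|\le\tilde O\Big(\frac1{Nh}+\frac1{\sqrt N}\Big)|x|^2=o(|x|^2).$$
If $x\ne0$, then $|x|^2\ge h^2$ dominates the negligible error, and $J(w)>J(\bar w)$. Hence $w=\bar w$, which is (16). ∎

**Remark 2.** The latency of the allocation (16) is
$$\int_0^\infty\sum_{\sum_ja_{(j)}r_j<K}\ \prod_{j=1}^G\binom{N_j}{r_j}F_{(j)}\Big(\frac{Kt}{a_{(j)}}\Big)^{r_j}\Big(1-F_{(j)}\Big(\frac{Kt}{a_{(j)}}\Big)\Big)^{N_j-r_j}dt .$$
On each of at most $G+1$ intervals, the integrand is a sum of $N^{O(G)}$ exponentials. One can compare these values for all $K\le N^2$ with positive $a_{(j)}$ and $\sum_jN_ja_{(j)}\ge K$. Under the hypotheses of Theorem 2, this finds all optimal allocations using $N^{O(G)}$ real arithmetic operations, comparisons, and exponentials. If $K$ divides $k$, the result is also optimal among integer loads.

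**Remark 3.** For $G=1$ we have $c_0=v_1(1-p_1)/2$ and $s^*=1/v_1$. The proof gives $\lambda^\circ=T^\star\big(1-(1+o(1))/(2N)\big)$. Thus $T^\star$, which [1] derives using a logarithmic approximation of harmonic numbers, is a lower bound only to first order.

### E. Asymptotic Behavior and Comparison with the Allocation in [1]

**Theorem 3.** *Consider the group model with $G\ge2$. For Lebesgue-almost all parameters $(\alpha_{(j)},\mu_{(j)})_{j\le G}$, Theorem 2 applies, and every optimal allocation has*
$$K=N^{\frac{2G}{G+1}+o(1)}.$$
*Furthermore,*
$$\frac{\lambda^\circ}{T^\star}=1+\frac{c_0}\Gamma-N^{-\frac{2G}{G+1}+o(1)},\qquad\frac{\lambda(l^*)}{\lambda^\circ}=1+N^{-\frac{2G}{G+1}+o(1)}.$$

*Proof.* Let $\bar v=(v_{(1)},\dots,v_{(G)})$ and $\vartheta=(G-1)/(G+1)$. Apply the Borel–Cantelli lemma to the integer multiples of $(v_{(j)}/v_{(G)})_{j<G}$. It shows that almost every $\bar v$ satisfies
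$$\|s\bar v\|\ge c_\tau s^{-1/(G-1)-\tau}\qquad\text{for all }\tau>0,\ s\ge s_0.\tag{18}$$
Almost every $\bar v$ also has only irrational, non-Liouville ratios, so (A) holds for large $N$. For fixed $\alpha_{(j)}\mu_{(j)}$, the value $v_{(j)}$ is proportional to $\mu_{(j)}$. By Fubini's theorem, these properties hold for almost all parameters.

Since $\|sv\|^2=\Theta(N\|s\bar v\|^2)$, (18) gives $q(\beta)\ge N^{\vartheta-o(1)}$. Conversely, put $M=N^{\vartheta+\tau}$. Dirichlet's theorem gives $s_0\le s=O(M)$ with $\|s\bar v\|=O(M^{-1/(G-1)})$. By (18), $s\ge M^{1-o(1)}$, while $\|sv\|^2=O(N^\vartheta)$. Hence $q(\beta)=O(M)$.

We conclude that $q(\beta)=N^{\vartheta+o(1)}$ for every fixed $\beta$. The claims about $K$ and $\lambda^\circ$ now follow from (12) and (13).

Finally, if $\tau$ is small, (18) shows that Lemma 5 applies to $w=v$ with $s=N^{\vartheta+\tau}$. With Lemmas 1(c) and 2, this gives $J(v)=c_0+O(N^{-\vartheta-\tau})$. Therefore $J(v)-J^\circ=N^{-\vartheta+o(1)}$, which is the last claim. ∎

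For two groups and almost all parameters, the optimal code thus has dimension $N^{4/3+o(1)}$. For three groups it has dimension $N^{3/2+o(1)}$.

## IV. Conclusion

For large clusters with a fixed number of groups and no Liouville load ratio, we have shown that the exact minimizers of the expected latency are roundings of the Lambert $W$ allocation. For almost all parameters, we determined the exponents of the code dimension and of the latency gained by rounding. The block structure persists in arbitrary large non-resonant clusters with bounded parameters. We have not estimated how large $N$ must be, and we make no claim for clusters that satisfy neither (A) nor the hypotheses of Theorem 2.

## Appendix A. Proof of Lemma 1

(a) The latency is the minimum of $\max_{i\in A}l_iX_i/k$ over sets $A$ with $\sum_{i\in A}l_i\ge k$, and is infinite if there is no such set. It is lower semicontinuous in $l$, and so is its expectation by Fatou's lemma. Reducing a load above $k$ to $k$ does not increase it. Hence the minimum is attained on $[0,k]^N$.

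A worker with $w_i\ge2/\alpha_i$ almost surely does not finish by time $2$. So truncation does not affect $w\cdot B(t)$ for $t\le2$. Also
$$E[w\cdot B(t)]=t\sum_ig_i(w_i/t)\le t\Gamma .$$
By Hoeffding's inequality, $\Pr(w\cdot B(1-\epsilon)\ge\Gamma)\le e^{-cL^2}$. Dropping the integral over $t>1+\epsilon$ in $J$ proves the claim.

(b) Write $t=1+u$ and $Q=Q(w)$. The function $w_iP_i(t)$ is $\mu_i$-Lipschitz in $t$. Almost everywhere on $I$, its derivative is $p_iv_i+O(|w_i-v_i|+\epsilon)$. Since $Q>L^3$, the Cauchy–Schwarz inequality gives
$$E[w\cdot B(t)]=\Gamma-Q+\Gamma u+O(L\sqrt Q),\qquad\operatorname{Var}(w\cdot B(t))=V+O(\sqrt{NQ}).$$
If $Q\ge N^{2/3}$, Chebyshev's inequality gives $\Pr(w\cdot B(t)<\Gamma)\ge3/4$ on $I$, and so $J_I(w)\ge\Gamma\epsilon/2$.

Otherwise, $\Gamma-E[w\cdot B(t)]$ divided by the standard deviation equals $(Q-\Gamma u+o(Q))/\sqrt V$. This is at least $(L^2-\Gamma u)/\sqrt V$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives
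$$J_I(w)\ge\int_{-\Gamma\epsilon}^{\Gamma\epsilon}\Big(\Phi\Big(\frac{L^2-x}{\sqrt V}\Big)-\frac12\Big)dx-O(L)=(1-o(1))L^2 .$$

(c) On $\mathcal B$, Taylor's formula gives
$$\sum_iy_iP_i(1)=\Gamma+p\cdot(y-w)+O(1)=\Gamma+O(1).\tag{19}$$
It follows that $E[y\cdot B(1\pm\epsilon)]=\Gamma\pm\Gamma\epsilon+\tilde O(1)$. By Hoeffding's inequality, the events $y\cdot B(1-\epsilon)\ge\Gamma-C$ and $y\cdot B(1+\epsilon)\le\Gamma+C$ have negligible probability.

The time at which $y\cdot B(t)$ reaches $\Gamma$ is at most $\max_iw_iX_i$, whose second moment is $O(N)$. Monotonicity in $t$ and the Cauchy–Schwarz inequality now show that both integrals are negligible.

For the Lipschitz claim, condition on all workers other than $i$. For almost every $t$,
$$\big|\partial_{w_i}\Pr(y\cdot B(t)<\Gamma)\big|\le|\partial_{w_i}P_i(t)|\,\Pr\big(|y\cdot B(t)-\Gamma|\le y_i\big).$$
The last probability is negligible uniformly for $t\notin I$, and $\int_0^\infty|\partial_{w_i}P_i(t)|\,dt=EX_i=O(1)$. ∎

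## Appendix B. Proof of Lemma 2

Write $t=1+u$ and $\sigma=\mathrm i\omega$, and define $Y_i$ by $\log\big(1+P_i(t)(e^{\sigma y_i}-1)\big)=\sigma Y_i$. For a near worker, $Y_i$ is analytic and bounded on a fixed polydisc in $(\sigma,u,y_i,w_i)$, and
$$Y_i=y_iP_i+\tfrac12\sigma y_i^2P_i(1-P_i)+O(\sigma^2).$$
There are $O(L^3)$ other workers, and none on $\mathcal B$. Each of them has $Y_i=w_iP_i(1)+O(\epsilon)$.

At $w_i=v_i$ we have $P_i(1)=P_i'(1)=p_i$ and $v_iP_i''(1)=-\mu_ip_i$. Moving from $(v,v)$ to $(y,w)$ changes each summed Taylor coefficient in $(\sigma,u)$ by $O\big(\sum_i(|y_i-v_i|+|w_i-v_i|)\big)=\tilde O(\sqrt N)$. Therefore
$$\sum_iY_i=\Gamma+\Gamma u+\tfrac12V\sigma+\Pi+\tilde O(N^{-1/2}),\tag{20}$$
where
$$\Pi=\tau_0+\tau_1u+\tau_2\sigma+\tau_3\sigma^2-\frac{u^2}2\sum_i\mu_ip_i+\frac{\sigma u}2\sum_iv_i^2p_i(1-2p_i).$$
Here $\tau_0=\sum_iy_iP_i(1)-\Gamma$, which is $\tilde O(1)$ by (19) or by $Q\le L^3$. Also $\tau_1,\tau_2=\tilde O(\sqrt N)$ and $\tau_3=O(N)$. Thus $\Pi=\tilde O(1)$, and
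$$\phi_t(\omega)=e^{\sigma\Gamma u+V\sigma^2/2}\Big(1+\sigma\big[\Pi+\tilde O(N^{-1/2})\big]\Big).\tag{21}$$

For a function $\Xi$ of $(\sigma,u)$, put
$$\langle\Xi\rangle=\frac\Gamma{2\pi}\int_{-\epsilon}^\epsilon\int_{-\epsilon}^\epsilon\Xi\,e^{\sigma\Gamma u+V\sigma^2/2}\,d\omega\,du .$$
Then $|\langle\Xi\rangle|\le CL^2\sup|\Xi|$. Let $\varphi$ be the $\mathcal N(0,V)$ density. Extend first the $\omega$-integral and then the $u$-integral to $\mathbb R$. Up to a negligible error,
$$\langle\sigma^mu^{m'}\rangle=\int(x/\Gamma)^{m'}\varphi^{(m)}(x)\,dx=O(N^{-(m+m')/2}).$$
This vanishes when $m+m'$ is odd. Its values for $1$, $u^2$, $\sigma u$, $\sigma^2$ are $1$, $V/\Gamma^2$, $-1/\Gamma$, $0$, respectively.

The function $(e^{\sigma\Gamma u+V\sigma^2/2}-1)/\sigma$ is odd under $(\sigma,u)\mapsto(-\sigma,-u)$, so it integrates to zero. Hence
$$S_0=-\langle\Pi\rangle+\tilde O(N^{-1/2})=c_0-\tau_0+\tilde O(N^{-1/2}).$$
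Since $(\chi(h\omega)-1)/\sigma=h/2+O(h^2\epsilon)$, (21) also gives $S_h-S_0=-h/2+\tilde O(|h|N^{-1/2})$. This proves the first two bounds.

On $\mathcal B$ the bounds on the coefficients hold without logarithms, and we expand one order further. The error in (20) becomes $\Pi_1+\tilde O(1/N)$, where $\Pi_1$ is a polynomial of degree at most three. In the variables $\sqrt N\sigma$ and $\sqrt Nu$, the coefficients of $\Pi$ are $O(1)$ and those of $\Pi_1$ are $O(N^{-1/2})$. The bracket in (21) becomes $\Pi+\Pi_1+\sigma\Pi^2/2+\tilde O(1/N)$. Thus
$$R_0=-\langle\Pi_1+\sigma\Pi^2/2\rangle+\tilde O(1/N)=O(N^{-1/2}).$$
At $(v,v)$, the polynomials $\Pi$ and $\Pi_1$ are homogeneous of degrees two and three. So $\Pi_1+\sigma\Pi^2/2$ is odd, and $R_0(v)=\tilde O(1/N)$. ∎

## Appendix C. Derivation of Equation (10)

Put $x=\omega ha+\zeta\delta$ and $\psi_t(\omega)=Ee^{\mathrm ix\cdot B(t)}$. By Fourier inversion, the left side of (10) equals
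$$\frac\Gamma{2\pi}\int_I\int_{-\pi/h}^{\pi/h}e^{-\mathrm i\omega hm}\psi_t(\omega)\,d\omega\,dt .$$
Let $\epsilon'=CL^2/\sqrt N$ with $C$ large. For $\epsilon'\le|\omega|\le\pi/h$, isolation gives
$$\|x/2\pi\|\ge\min\{c|\omega|\sqrt N,L^{5/2}\}-O(L^2)\ge L^2 .$$
By (1), $\psi_t(\omega)$ is negligible in this range.

For $|\omega|\le\epsilon'$ we have $|x|=O(L^2)$. Put $t=1+u$ and $d_i=P_i(t)-\bar p_i=O(\epsilon)$. Then
$$1+P_i(t)(e^{\mathrm ix_i}-1)=\big(1+\bar p_i(e^{\mathrm ix_i}-1)\big)e^{\mathrm id_ix_i}+O(\epsilon x_i^2).$$
The left side and the main term have modulus at most one, so the errors add when we multiply over $i$. By (9) and $\bar p\cdot\delta=0$, we have $\sum_id_ix_i=\omega\Gamma u+\tilde O(N^{-1/2})$. Hence
$$\psi_t(\omega)=\psi_1(\omega)e^{\mathrm i\omega\Gamma u}+\tilde O(N^{-1/2}).$$
This error contributes $\tilde O(\Gamma\epsilon\epsilon'N^{-1/2})=\tilde O(N^{-1/2})$ to the integral.

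Next, a Riemann sum gives
$$\Gamma\int_{-\epsilon}^\epsilon e^{\mathrm i\omega\Gamma u}\,du=h\sum_{|m'|\le\Gamma\epsilon/h}e^{\mathrm i\omega hm'}+\tilde O(1),$$
whose error contributes $\tilde O(\epsilon')$. Extend the $\omega$-integral back to $[-\pi/h,\pi/h]$, at negligible cost, and invert. The result is
$$E\Big[e^{\mathrm i\zeta\Delta(1)}\,\mathbf 1\{|hU(1)-hm|\le\Gamma\epsilon\}\Big]+\tilde O(N^{-1/2}).$$
Both $E[hU(1)]$ and $hm$ equal $\Gamma+\tilde O(1)$, and $ha_i=O(1)$. By Hoeffding's inequality, the indicator can be dropped at negligible cost. ∎

## Appendix D. Proof of Lemma 7

Let $\bar v=(v_{(1)},\dots,v_{(G)})$, and let $d(z)$ be the distance from $z\in\mathbb R^G$ to the line $\mathbb R\bar v$. For $0\le m\le G$ put
$$\rho_m=N^{-\frac12(G+1)^{-m}},\qquad M_m=N\rho_m^2\in[1,N^{1-\eta}],$$
so that $\rho_m=\rho_{m+1}^{G+1}$.

Suppose that we have $m$ linearly independent vectors $z\in\mathbb Z^G$, each with $|z|\le C_mM_m$ and $d(z)\le C_m\rho_m$. For $m=0$ this is vacuous. Let $\Sigma$ be their span and $\tau$ the distance from $\bar v$ to $\Sigma$. Choose a constant $A$ that is large in terms of $C_m$ and $\beta$.

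*Case 1: $AM_m\tau\le\rho_m$.* Project $AM_m\bar v$ onto $\Sigma$ and round its coordinates in the given basis. This produces an integer vector $z$ with
$$|z-AM_m\bar v|\le(1+GC_m)M_m,\qquad d(z)\le(1+GC_m)\rho_m .$$
Let $s\bar v$ be the projection of $z$ onto $\mathbb R\bar v$. Then $s_0\le AM_m/2\le s\le2AM_m$ and $\|sv\|^2\le Nd(z)^2\le\beta s$. The lemma follows.

*Case 2: $\tau>1/(AN\rho_m)$.* Put $t_0=2\sqrt G\rho_{m+1}/\tau$. Dirichlet's theorem gives a positive integer $m'=O(\rho_{m+1}^{-G})$ and $z\in\mathbb Z^G$ with $|z-m't_0\bar v|\le\sqrt G\rho_{m+1}$. The point $m't_0\bar v$ is at distance at least $2\sqrt G\rho_{m+1}$ from $\Sigma$, so $z\notin\Sigma$. Moreover,
$$d(z)\le\sqrt G\rho_{m+1},\qquad|z|=O\big(1+N\rho_m\rho_{m+1}^{1-G}\big)=O(M_{m+1}).$$
We add $z$ to the list and pass to $m+1$.

At $m=G$ we have $\tau=0$, so Case 1 occurs at some stage. ∎
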